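\documentclass[11pt,letterpaper]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\x}{\mathbf{x}}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{A Short Proof that Maximizing the Log-Rank Statistic\\ over Gene Sets is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large cancer studies record both the somatic mutations and the survival time of each patient. Given such data on $n$ genes and $m$ patients, Hansen and Vandin proposed to search for the $k$ genes whose mutations maximize the normalized log-rank statistic. They showed that this problem is NP-hard, and they stated a recovery guarantee for their color-coding algorithm NoMAS in a planted model.

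In this work we give a short and complete proof of the hardness theorem. Adding two patients to a set cover instance makes the numerator of the score constant, and what remains is a quadratic identity. The same construction gives hardness for connected gene sets in networks with a hub of polynomial degree. We also show that the recovery guarantee, which concerns the unnormalized statistic, is false under its printed hypotheses. We prove it under a stronger hypothesis that the original proof sketch uses: each planted gene raises the score of every set of other planted genes by $\Omega(m/k)$. Under this hypothesis $O(k^2\ln n)$ patients suffice, in place of $O(k^5\ln n)$.
\end{abstract}

\section{Introduction}

Sequencing studies show that patients with the same type of cancer often carry mutations in different genes. A single gene may then be mutated too rarely for its effect on survival to be visible, and it is natural to test groups of genes. A group splits the patients into those who have a mutation in it and those who do not. The log-rank test~\cite{Mantel,Peto} compares the survival of these two populations, and it allows for \emph{censored} patients, who were still alive when last observed.

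Testing one group is easy, but there are too many groups to test them all. Hansen and Vandin~\cite{HV} formulated the search for the best group of $k$ genes as an optimization problem. They showed that it is NP-hard, also when the group must be connected in an interaction network with a hub. They then designed an algorithm, NoMAS, and analyzed it on data containing a planted subnetwork.

\subsection{Our Contribution}

Our main contribution is a simpler proof of the hardness theorem~\cite[Theorem~1]{HV} and of its network version~\cite[Theorem~2]{HV}, both at full strength. The score is a ratio. In the original reduction its numerator and its denominator both grow with the number of mutated patients, and the work lies in showing that the numerator grows faster. That argument rewrites the statistic as a sum of patient weights, shows that the relevant weights decrease, and bounds harmonic numbers to show that they are positive. It then needs an inequality between normalized prefix sums, which is left to an induction that is not written out. We choose the survival data so that the numerator equals $1/2$ for every candidate solution, and none of these steps is needed. The only outside fact we use is the NP-completeness of set cover.

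Second, we examine the other principal result of that paper, the recovery guarantee~\cite[Theorem~4]{HV}. It cannot be proved as printed: we give instances of the planted model in which, with probability tending to $1$, the planted subnetwork is the unique optimum and NoMAS misses it. The original sketch uses a growth property of the planted genes that does not follow from the model. Taking this property as a hypothesis, we give a short proof of the guarantee, and we reduce the sufficient number of patients from order $k^4(k+\varepsilon)\ln n$ to order $k^2(1+\varepsilon)\ln n$. The hardness proofs do not depend on this part.

\subsection{Related Work}

The closest work is~\cite{HV}. From it we take the encoding of sets as genes and of elements as patients, and the idea of placing the sets around a hub. Our recovery proof follows the plan of its sketch: compute an expectation, then apply Hoeffding's inequality~\cite{Hoeffding} and a union bound. The savings come from using the sum of the squared patient weights, and from counting competing sets by the number of planted genes they miss. The paper~\cite{HV} also misleads NoMAS with decoy vertices, for adversarial mutations and colorings. Our counterexample uses this idea inside the planted model and with random colorings. A journal version appeared as~\cite{AHV}. Our comparisons and theorem numbers refer only to the arXiv version, whose proofs are the only ones we know. Other methods for finding subnetworks associated with survival are given in~\cite{Sarkar,VCUR}.

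Color-coding is due to Alon, Yuster and Zwick~\cite{AYZ}. The representation of the log-rank statistic by patient weights is classical~\cite{Peto}, and we rederive what we need of it from the standard Helmert contrasts. A remark in the Appendix uses the folklore reduction from clique to the problem of choosing $k$ edges with the fewest endpoints; see~\cite{CDKKR} for that problem.

\section{Methods and Algorithms}

Section~\ref{sec:problem} defines the optimization problems and states their hardness. Section~\ref{sec:alg} recalls NoMAS, and Section~\ref{sec:analysis} treats the planted model. Complete proofs are in the Appendix.

\subsection{Computational Problem}
\label{sec:problem}

We use the definitions of~\cite{HV}. The patients $1,\dots,m$ are listed by increasing observed time, without ties. We put $c_j=0$ if patient $j$ is censored and $c_j=1$ otherwise. The log-rank statistic of a population with indicator vector $\x\in\{0,1\}^m$ is
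\begin{equation}
\label{eq:V}
V(\x)=\sum_{j=1}^m c_j\left(x_j-\frac{x_j+x_{j+1}+\dots+x_m}{m-j+1}\right).
\end{equation}
Let $\G$ be a set of $n$ genes. An $n\times m$ binary matrix $M$ records which genes are mutated in which patients. For $S\subseteq\G$, let $\x^S$ be the indicator vector of the patients with a mutation in at least one gene of $S$, and let $m_1$ be the number of these patients. The \emph{unnormalized} and the \emph{normalized} score of $S$ are
\[
V(S)=V(\x^S)\qquad\text{and}\qquad w(S)=\frac{V(S)}{\sqrt{m_1(m-m_1)}}.
\]
In our reductions $0<m_1<m$ for every nonempty $S$, so $w(S)$ is always defined.

\paragraph{The max $k$-set log-rank problem.} The input is $M$, the vector $(c_1,\dots,c_m)$ and an integer $k$. The output is a set $S$ of $k$ genes for which $w(S)$ is largest.

\begin{theorem}
\label{thm:hard}
Max $k$-set log-rank is NP-hard, even on instances with exactly one uncensored patient. The same holds with $-w$ or $|w|$ in place of $w$.
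\end{theorem}

The idea is that if only patient $m-1$ is uncensored, then~\eqref{eq:V} reads $V(\x)=(x_{m-1}-x_m)/2$. The last two patients thus fix the numerator, and the others are free to encode set cover in the denominator.

\paragraph{The max connected $k$-set log-rank problem.} The input also contains a graph $\I$ on $\G$, and the maximum is taken over the $k$-sets that induce a connected subgraph of $\I$.

\begin{theorem}
\label{thm:hub}
Fix $\gamma>1$. Let $(\I_n)$ be any sequence of graphs, constructible in time polynomial in $n$, such that $\I_n$ has $n$ vertices and a vertex of degree $\Omega(n^{1/\gamma})$. Then max connected $k$-set log-rank is NP-hard when restricted to the graphs $\I_n$.
\end{theorem}

The statement in~\cite{HV} writes the degree as $O(n^{1/\gamma})$, while the surrounding text speaks of a large degree. Theorem~\ref{thm:hub} covers both readings, since one may take a hub of degree $\Theta(n^{1/\gamma})$.

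\subsection{Algorithm}
\label{sec:alg}

As in the planted analysis of~\cite{HV}, we run NoMAS with the unnormalized score $V$. The algorithm performs $L$ independent iterations. Each iteration gives every gene an independent uniform color from $\{1,\dots,k\}$. We write $\col(S)$ for the set of colors appearing on $S$, and call $S$ \emph{colorful} if $|\col(S)|=|S|$.

The iteration then fills a table $W(T,u)$, indexed by a nonempty set $T$ of colors and a gene $u$, in order of increasing $|T|$. For $|T|=1$ the entry is $\{u\}$ if $T=\col(\{u\})$, and it is empty otherwise. For $|T|\ge2$ the \emph{candidates} are the sets
\[
W(Q,u)\cup W(T\setminus Q,v),
\]
where $\emptyset\ne Q\subsetneq T$, the gene $v$ is adjacent to $u$ in $\I$, and both entries are nonempty. The entry $W(T,u)$ is a candidate of largest score, or is empty if there is no candidate. By induction, each candidate is connected and colorful, contains $u$, and has color set $T$. NoMAS returns a nonempty entry of largest score over all iterations.

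\subsection{Analysis of NoMAS}
\label{sec:analysis}

The \emph{Planted Subnetwork Model} of~\cite{HV} has a connected set $\D$ of $k$ genes. We regard the survival data and the mutations of $\D$ as fixed; if they are random, we condition on them. For constants $\alpha,\beta>0$, the assumptions are:
\begin{itemize}
\item[(i)] $V(\D)\ge\alpha m$;
\item[(ii)] $V(\D)-V(\D\setminus\{g\})\ge\beta m/k$ for all $g\in\D$;
\item[(iii)] $V(\{g\})>0$ for all $g\in\D$;
\item[(iv)] the entries $M_{g,j}$ with $g\notin\D$ are independent, and $\Pr(M_{g,j}=1)=p_g$.
\end{itemize}
Theorem~4 of~\cite{HV} asserts that with $m\in\Omega(k^4(k+\varepsilon)\ln n)$ patients and $O(e^k\ln(1/\delta))$ iterations, NoMAS finds $\D$ with probability at least $1-n^{-\varepsilon}-\delta$. The following shows that this fails, whatever the implied constants are.

\begin{proposition}
\label{prop:false}
Let $k=3$ and $\alpha=\beta=1/100$. For all large $n$ and all even $m\ge n$ there is an instance satisfying {\rm(i)--(iv)} with the following property. If $L$ is bounded by a polynomial in $n$, then with probability tending to $1$ as $n\to\infty$, the set $\D$ is the unique maximizer of $V$ among sets of at most $3$ genes, and NoMAS does not return it.
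\end{proposition}

Intuitively, (ii) controls only the last step in assembling $\D$. Patients can contribute negatively to the score, so an earlier step may lower it. The proof sketch in~\cite{HV} uses the corresponding bound at every step, presenting it as a consequence of the model:
\begin{itemize}
\item[(ii$^*$)] $V(S\cup\{g\})-V(S)\ge\beta m/k$ for all $S\subseteq\D$ and $g\in\D\setminus S$.
\end{itemize}
Since $V(\emptyset)=0$, this condition implies (i)--(iii) with $\alpha=\beta$. It is equivalent to (ii) when no patient has two mutated genes of $\D$, because $V$ is then additive on subsets of $\D$. With (ii$^*$) as a hypothesis, the guarantee holds with fewer patients.

\begin{theorem}
\label{thm:planted}
Let $\D$ be a connected set of $k$ genes, and assume {\rm(ii$^*$)} and {\rm(iv)}. Let $\varepsilon>0$ and $0<\delta<1$, and suppose that
\[
m\ge\frac{4+\varepsilon}{2\beta^2}\,k^2\ln n\qquad\text{and}\qquad L\ge e^k\ln(1/\delta).
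\]
Then with probability at least $1-n^{-\varepsilon}-\delta$, the set $\D$ is the unique maximizer of $V$ among sets of at most $k$ genes, and NoMAS returns it.
\end{theorem}

\section{Conclusion}

In this work we showed that the normalization alone makes the log-rank score hard to maximize: set cover can be encoded while the numerator stays constant. This gives short proofs of both hardness theorems of Hansen and Vandin. For the unnormalized score, we showed that their recovery guarantee needs more than its printed hypotheses, and that under (ii$^*$) it holds with $O(k^2\ln n)$ patients for fixed $\beta$ and $\varepsilon$. We have not analyzed recovery with the normalized score, which is the one used in their experiments.

\appendix
\section*{Appendix}

\section{Proofs of Hardness}

In \emph{set cover} we are given nonempty sets $A_1,\dots,A_N\subseteq U=\{1,\dots,u\}$ and an integer $1\le k\le N$, and we ask whether $k$ of the sets have union $U$. This problem is NP-complete~\cite{Karp}.

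\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $m=u+2$ patients, of whom only patient $u+1$ is uncensored. For each $i$, take a gene mutated exactly in the patients $A_i\cup\{u+1\}$. Let $S$ be a nonempty set of genes whose sets $A_i$ cover $s$ elements of $U$, so that $1\le s\le u$. Then $x^S_{u+1}=1$ and $x^S_{u+2}=0$, so~\eqref{eq:V} gives $V(S)=1/2$. Since $m_1=s+1$,
\begin{equation}
\label{eq:key}
w(S)=\frac{1}{2\sqrt{(s+1)(u+1-s)}}=\frac{1}{2\sqrt{u+1+s(u-s)}}\le\frac{1}{2\sqrt{u+1}},
\end{equation}
with equality exactly when $s=u$. Hence a cover by $k$ sets exists if and only if an optimal set of $k$ genes is such a cover.

Here $|w|=w$, which settles the case of $|w|$. Exchanging the last two columns of $M$ changes the sign of every score, which settles the case of $-w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hub}]
Given a set cover instance, choose $n$ polynomial in $N$ so that $\I_n$ has a vertex $z$ with at least $N$ neighbors. Add a new element $*$ to $U$. Label $z$ with $\{*\}$, label $N$ of its neighbors with $A_1,\dots,A_N$, and label every other vertex with $A_1$. Apply the previous construction to these $n$ labels, and ask for a connected set of $k+1$ genes.

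Any $k$ neighbors of $z$ form a feasible solution together with $z$. So a cover of $U$ by $k$ sets gives a feasible solution covering $U\cup\{*\}$. Conversely, a feasible solution covering $U\cup\{*\}$ contains $z$, and its other $k$ labels cover $U$. By~\eqref{eq:key}, an optimal solution covers $U\cup\{*\}$ whenever some feasible solution does.
\end{proof}

\begin{remark}
The instances above contain patients censored before the first death. Hardness for $w$ does not depend on this, as a second reduction shows. Deciding whether a graph has a clique on $r\ge2$ vertices is NP-complete~\cite{Karp}, and we may assume that the graph has at least $k=\binom r2$ edges. Let patient $1$ be the only uncensored patient, followed by one patient for each vertex and by a last patient without mutations. For each edge, take a gene mutated in its two endpoints and in patient $1$. Then $V(S)=1-m_1/m$, so $w(S)=\frac1m\sqrt{m/m_1-1}$ is strictly decreasing in $m_1$. An optimal solution therefore consists of $k$ edges with the fewest endpoints, and it has at most $r$ endpoints exactly when the clique exists.
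\end{remark}

\section{Proofs for the Planted Subnetwork Model}

We use Hoeffding's inequality~\cite[Theorem~2]{Hoeffding}: if $X$ is a sum of independent random variables with values in intervals of lengths $\ell_1,\dots,\ell_m$, and $t>0$, then each of the events $X-\E X\ge t$ and $X-\E X\le-t$ has probability at most $\exp(-2t^2/\sum_i\ell_i^2)$. Define the patient weights
\[
a_i=c_i-\sum_{j\le i}\frac{c_j}{m-j+1},\qquad i=1,\dots,m.
\]

\begin{proposition}
\label{prop:conc}
We have $V(\x)=\sum_i a_ix_i$, $\sum_i a_i=0$ and $\sum_i a_i^2\le m$. Under {\rm(iv)}, every $A\subseteq\G$ satisfies
\[
\E V(A)=q\,V(A\cap\D),\qquad\text{where } q=\prod_{g\in A\setminus\D}(1-p_g),
\]
and for $t>0$ each of the events $\pm(V(A)-\E V(A))\ge t$ has probability at most $e^{-2t^2/m}$.
\end{proposition}

\begin{proof}
Let $\mathbf h_j=\mathbf e_j-(\mathbf e_j+\dots+\mathbf e_m)/(m-j+1)$, where $\mathbf e_1,\dots,\mathbf e_m$ is the standard basis. Then $\mathbf a=\sum_jc_j\mathbf h_j$, and~\eqref{eq:V} says that $V(\x)=\langle\mathbf a,\x\rangle$. Each $\mathbf h_j$ has coordinate sum $0$ and squared norm $1-1/(m-j+1)\le1$. For $j<l$ the vector $\mathbf h_j$ is constant on the support of $\mathbf h_l$, so the two are orthogonal. Hence $\sum_i a_i=0$ and $\sum_i a_i^2\le m$.

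Under (iv) the coordinates of $\x^A$ are independent, and $\E x^A_i=q\,x_i^{A\cap\D}+(1-q)$. Multiplying by $a_i$ and summing gives the expectation. Hoeffding's inequality with $\ell_i=|a_i|$ gives the tail bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Let $\I$ be complete, let $p_g=1/4$ for all $g\notin\D$, and let exactly the first $m/2$ patients be uncensored. Put $h=\sum_{j\le m/2}1/(m-j+1)$, so that $1/2\le h<1$. The last $m/2$ weights equal $-h$. The first $m/2$ weights lie in $(0,1)$ and sum to $hm/2\ge m/4$.

Put $t=m/100$. For large $m$ we can greedily choose seven disjoint blocks of patients whose total weights are within $1$ of the following values:
\begin{itemize}
\item $2t$, for one block assigned to each single gene of $\D$;
\item $-3t$, for one block assigned to each pair of genes of $\D$;
\item $6t$, for one block assigned to all three genes.
\end{itemize}
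Indeed, this uses positive weight at most $12t+4\le m/4$ and negative weight of absolute value at most $9t+3\le m/4$. Mutate each gene of $\D$ exactly in the four blocks whose assigned set contains it. Up to an error of at most $7$, a single gene of $\D$ then has score $2t-6t+6t=2t$, a pair has score $4t-9t+6t=t$, and $\D$ has score $6t-9t+6t=3t$. So (i)--(iv) hold for large $m$.

Call a pair \emph{mixed} if exactly one of its genes is in $\D$. By Proposition~\ref{prop:conc}, a mixed pair has expected score at least $3t/2-7$, and every set $A\ne\D$ of at most $3$ genes has expected score at most $2t+7$. Except with probability $2n^3e^{-2(t/10)^2/m}=o(1)$, all these scores are within $t/10$ of their expectations. For large $m$, the set $\D$ is then the unique optimum, and every mixed pair scores higher than every pair inside $\D$.

Except with probability $3L(2/3)^{n-3}=o(1)$, all three colors appear outside $\D$ in every iteration. Then any entry that has a pair inside $\D$ as a candidate also has a mixed pair as a candidate, so no entry is a pair inside $\D$. Every entry of size $3$ contains an entry of size $2$. Hence no entry equals $\D$.
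\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planted}]
Fix a rooted spanning tree of $\D$ and split it recursively as follows. In a tree with vertex set $B$, $|B|\ge2$, and root $u$, delete one edge $uv$, which leaves a tree $B'$ rooted at $u$ and a tree $B''$ rooted at $v$. Call all these rooted trees, including the first, \emph{pieces}. There are $k-1$ splits, so the family $\mathcal B$ consisting of $\D$ and the vertex sets of the non-singleton pieces has at most $k$ members.

Call $A\subseteq\G$ a \emph{rival} of $B\in\mathcal B$ if $A\ne B$, $|A|\le|B|$ and $A\cap\D\subseteq B$. A rival arises by removing $j\ge1$ genes from $B$ and adding at most $j$ genes from outside $\D$. For given $B$ and $j$ there are thus at most $k^j(n-k+1)^j\le n^{2j}$ rivals. Condition (ii$^*$) gives $0\le V(A\cap\D)\le V(B)-j\beta m/k$. By Proposition~\ref{prop:conc} we get $\E V(A)\le V(B)-j\beta m/k$, and therefore
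\[
\Pr\bigl(V(A)\ge V(B)\bigr)\le e^{-2j^2\beta^2m/k^2}\le n^{-(4+\varepsilon)j}.
\]
Each of the at most $k^2\le n^2$ pairs $(B,j)$ contributes at most $n^{-2-\varepsilon}$ to the union bound. So with probability at least $1-n^{-\varepsilon}$, every $B\in\mathcal B$ scores strictly higher than all its rivals. Also, $\D$ is colorful in a given iteration with probability $k!/k^k\ge e^{-k}$, and hence in some iteration with probability at least $1-(1-e^{-k})^L\ge1-\delta$. Assume that both events occur, and fix such an iteration.

We show by induction on $|B|$ that $W(\col(B),u)=B$ for every piece $B$ with root $u$. For singletons this is the definition of $W$. Otherwise $B=B'\cup B''$ is a candidate for this entry, by the induction hypothesis. Any other candidate $A$ has $|A|=|B|$ and $\col(A)=\col(B)$. As $\D$ is colorful, this forces $A\cap\D\subseteq B$. So $A$ is a rival of $B$, and $B$ is chosen.

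In particular $\D$ is an entry of the table. Every other set of at most $k$ genes is a rival of $\D$. Thus $\D$ is the unique maximizer, and NoMAS returns it.
\end{proof}

\end{document}
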